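# Demeaned Fourier Tests: Local Power with Weak Factors and Sharp Gaussian Detection Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

The demeaned Fourier test looks for anomalies in an $H\times W$ image through the residuals of a factor model. Its local power at the rate $(HW)^{-1/2}$ has been studied for pervasive factors, without a bound on what other tests can achieve. We obtain exact results for Gaussian images with $H/W\to\gamma\in(0,\infty)$, separated factor strengths, and loadings that are not aligned with low frequencies. The drift carried by a factor of strength $\theta$ is multiplied by $\sqrt\kappa$, where $\kappa=(\theta^2-\gamma)_+/\{\theta(1+\theta)\}$. We compute the maximin power envelope over all tests and attain it with the same residuals, weighted by the shape of the anomaly. If all strengths are below $\sqrt\gamma$, the detection rate for a class of finite-rank anomalies becomes $H^{-1/2}W^{-1/4}$. With one factor above this threshold and incoherent loadings, we also find the sharp constant for a polynomially small patch of known size at an unknown position. For non-Gaussian mixing columns, a blocked and clipped statistic keeps the rate $(HW)^{-1/2}$ under an explicit signal-to-noise condition that allows weak factors.

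## 1. Introduction

Reconstruction-based anomaly detection fits a model of the normal image and examines what is left over. When the model is a factor model, an anomaly is a change in the loadings, and the task becomes a test for structural change. Fu et al. (2023) proposed such a test using the Fourier transform of factor-weighted residuals. Fang et al. (2025) extended it to images. Their Theorem 3.6 gives the limit of the statistic under loading changes of size $(HW)^{-1/2}$, and they interpret this size as the detection limit of the test.

Two questions remain. First, this theory, like the later residual test of Peng et al. (2025), concerns pervasive factors, whose squared loadings sum to order $H$. Faint textures need not be pervasive, and their factors may not be consistently estimable. Second, a limit theorem for one statistic does not show that other tests cannot do better.

In this paper we answer both questions in the Gaussian model, and we extend the local power theorem to weak factors in a general dependent model. The contributions are as follows.

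- **Exact Power and Optimality.** Assume Gaussian data, comparable dimensions, separated strengths and non-aligned loadings. We find the limit of the original statistic for every factor strength and every fixed number $K\ge R$ of fitted factors, where $R$ is the true number (Theorem 3.4). We prove that the residuals lose no local maximin power (Theorem 3.5). These are the main results.

- **Detection Boundaries.** In the Gaussian model we find the rate below the spectral threshold, for finite-rank anomalies satisfying a non-constancy condition (Theorem 3.6). For one factor above the threshold with incoherent loadings, we find the sharp constant for small patches of known size (Theorem 3.7).

- **Dependent Data.** Under mixing, moment and signal-to-noise conditions, we prove local power at the rate $(HW)^{-1/2}$ for a blocked and clipped statistic with $K=R$ (Theorem 3.2). Permutations supply critical values with a finite-sample level bound.

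Section 2 introduces the hypotheses and the statistic, and Section 3 states the results. Related work is in Appendix A and proofs are in Appendix B.

## 2. Preliminaries

### 2.1. Hypothesis Testing

The pixels satisfy $X_{hw}=\lambda_{hw}^\top F_w+\varepsilon_{hw}$, with $F_w\in\mathbb R^R$ and $R$ fixed. We test
$$\mathbb H_0:\lambda_{hw}=\lambda_{h0}\qquad\text{against}\qquad \mathbb H_A(\tau):\lambda_{hw}=\lambda_{h0}+\tau g_{hw}.$$
Let $\Lambda$ and $g_w$ be the $H\times R$ matrices with rows $\lambda_{h0}^\top$ and $g_{hw}^\top$, and put $G_w=\tau g_w$. Then
$$X=\Lambda F^\top+S+E,$$
where $S$ has columns $G_wF_w$ and $E$ has columns $\varepsilon_w$.

We normalize $\mathbb EF_wF_w^\top=I$ and $\Lambda=U\Theta^{1/2}$, where $U^\top U=I$ and $\Theta=\operatorname{diag}(\theta_1\ge\dots\ge\theta_R>0)$. We call $\theta_r$ the *strength* of factor $r$. Pervasive factors have $\theta_r\asymp H$. Write $P_\perp=I-UU^\top$. Matrix norms without a subscript are operator norms, and the level $\alpha\in(0,1)$ is fixed.

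### 2.2. Test Statistic

Divide the columns into $n=\lfloor W/(\ell+q)\rfloor$ blocks, each with $\ell$ retained columns followed by $q$ discarded ones. Put $N=n\ell$, and let $b(w)$ be the block of column $w$.

Let $\hat V$ hold the first $K$ right singular vectors of the retained matrix. We choose the left singular vectors as a function of $XX^\top$ and derive the right ones from them, using zero for a zero singular value. Set $\hat F=\sqrt N\hat V$ and $\hat E=X(I-\hat V\hat V^\top)$, with columns $\hat\varepsilon_w$. Define
$$a_u=H^{-1/2}(e^{2\pi iuh/H})_{h\le H},\qquad \psi_{v,b}=e^{2\pi ivb/n}-\frac1n\sum_{b'=1}^ne^{2\pi ivb'/n},\qquad [x]_t=\frac{x}{\max(1,\|x\|/t)}.$$
The Fourier process and the statistic are
$$Z(u,v)=\frac1{\sqrt N}\sum_w\psi_{v,b(w)}[\hat F_w]_t\,a_u^\top\hat\varepsilon_w,\qquad \hat D=\int\|Z(u,v)\|^2\,d\varpi(u,v),$$
where $\varpi$ is a finite measure on $\mathbb R^2$ with a positive density.

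We call $\ell=1$, $q=0$, $t=\infty$ the *plain* version. Since $\sum_w\hat F_w\hat\varepsilon_{hw}=0$ for each $h$, the plain $\hat D$ is exactly the statistic of Fang et al. (2025).

For a permutation $\pi$ of the blocks, let $\hat D^\pi$ use the weights $\psi_{v,\pi(b)}$. The *permutation test* rejects if at most a fraction $\alpha$ of all $\pi$ satisfy $\hat D^\pi\ge\hat D$.

## 3. Asymptotic Theory

All limits are taken as $H,W\to\infty$. For a stationary sequence $(F_w,\varepsilon_w)$, let $\beta(k)$ be its absolute regularity coefficient. This is the total variation distance between the joint law of the past up to $0$ and the future from $k$, and the product of their marginals.

### 3.1. Null Distribution

**Proposition 3.1.** *Under $\mathbb H_0$ and stationarity, the permutation test rejects with probability at most $\alpha+(n-1)\beta(q+1)$, for all $H,W,K,t$ and $\Lambda$.*

For i.i.d. columns, the plain test therefore has level $\alpha$ in finite samples, even if the number of factors is misspecified.

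### 3.2. Asymptotic Local Power for Dependent Data

Let $\psi_v(y)=e^{2\pi ivy}-\int_0^1e^{2\pi ivs}ds$ and $\Delta=\min_{s\in\mathbb R}\|E^\top E-sI\|$.

**Assumption 1.**

(a) The sequence $(F_w,\varepsilon_w)$ is stationary, with $\mathbb EF_w\varepsilon_w^\top=0$ and $\beta(k)\le Ck^{-4}$. Also $\mathbb E\|F_w\|^8\le C$, and $\mathbb E|a^\top\varepsilon_w|^8\le C$ for unit vectors $a$.

(b) Either the columns are independent and $(\ell,q)=(1,0)$, or $\ell\to\infty$, $q/\ell\to0$, $\ell^3/W\to0$ and $n\beta(q+1)\to0$.

(c) We have $t\to\infty$, and there is a deterministic $\eta\ge W^{-1/2}$ with
$$\frac{\sqrt W+\|E\|+\Delta/\sqrt W}{\sqrt{W\theta_R}}=O_p(\eta),\qquad \ell t\eta\to0 .$$

(d) We have $\|g_{hw}\|\le C$. With $y_w(u)=F_w\,a_u^\top P_\perp\varepsilon_w$, the following limits exist:
$$\phi(u,v)=\lim\frac1{W\sqrt H}\sum_{w=1}^W\psi_v(w/W)\,g_w^\top P_\perp a_u,\qquad \Omega(u,u')=\lim\sum_{k\in\mathbb Z}\mathbb E\,y_0(u)y_k(u')^\top .$$

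Let $G$ be the centered Gaussian field with $\overline{G(u,v)}=G(-u,-v)$ and $\mathbb EG(u,v)G(u',v')^\top=\Omega(u,u')\int_0^1\psi_v\psi_{v'}$.

**Theorem 3.2.** *Under Assumption 1, with $K=R$ and $\tau=(HW)^{-1/2}$,*
$$\hat D\xrightarrow{d}\int\|\phi+G\|^2d\varpi .$$
*If $G$ is not zero in $L^2(\varpi)$, the power of the permutation test converges to the probability that this limit exceeds the upper $\alpha$-quantile of $\int\|G\|^2d\varpi$. The limiting power equals $\alpha$ if $\phi=0$ in $L^2(\varpi)$ and exceeds $\alpha$ otherwise.*

To interpret condition (c), take i.i.d. columns with $\varepsilon_w=\Psi^{1/2}z_w$, where $\|\Psi\|\le C$ and $z_w$ has independent, standardized, uniformly sub-Gaussian entries. For each unit $x$, the Hanson–Wright inequality (Rudelson & Vershynin, 2013) bounds $|\|Ex\|^2-\operatorname{tr}\Psi|$ by $C(\sqrt{HW}+W)$ with probability at least $1-2e^{-3W}$. A $1/4$-net of at most $9^W$ points gives $\Delta=O_p(\sqrt{HW}+W)$ and $\|E\|=O_p(\sqrt H+\sqrt W)$. So (c) holds for a slowly growing $t$ as soon as
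$$\theta_R\big/(1+H/W)\to\infty .$$
This covers pervasive factors at every aspect ratio. When $H\asymp W$, it covers strengths that diverge arbitrarily slowly.

### 3.3. Asymptotic Local Power at Every Factor Strength

We now allow bounded strengths, for which the factors cannot be estimated consistently. From here on we use the plain statistic.

**Assumption 2.** The vectors $F_w\sim\mathcal N(0,I_R)$ and $\varepsilon_w\sim\mathcal N(0,I_H)$ are all independent, and $H/W\to\gamma\in(0,\infty)$. The strengths satisfy $\theta_r\to\vartheta_r\in[0,\infty]$, and $\liminf\theta_r/\theta_{r+1}>1$ for $r<R$.

Define
$$\kappa_r=\frac{(\vartheta_r^2-\gamma)_+}{\vartheta_r(1+\vartheta_r)},$$
with value $0$ at $\vartheta_r=0$ and $1$ at $\vartheta_r=\infty$. Let $R_+$ be the number of positive $\kappa_r$.

The loadings are *non-aligned* if $U^\top a_k\to0$ for every fixed integer $k$. Every sequence from the class
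$$\mathcal U_H=\{U:\|U^\top a_k\|\le H^{-1/3}\text{ for all integers }|k|\le H^{1/4}\}$$
is non-aligned. A uniformly random $U$ belongs to $\mathcal U_H$ with probability tending to one.

The anomaly is a bounded measurable function $g=(g_1,\dots,g_R)$ on $[0,1]^2$, and $g_{hw}$ is its average over pixel $(h,w)$. In Proposition 3.3 and Theorems 3.4 and 3.5 we take $\tau=(HW)^{-1/2}$ and $\int g(x,y)\,dy=0$. The latter is a normalization, since row means can be placed in $\lambda_{h0}$.

For $k\in L^2([0,1]^2)$ with pixel averages $k_{hw}$, put $k^\circ=k-\int k\,dy$ and
$$Z(k)=(HW)^{-1/2}\sum_{h,w}k_{hw}\hat F_w\hat\varepsilon_{hw}\in\mathbb C^K .$$
Let $\mathbb B_1,\dots,\mathbb B_K$ be independent Gaussian white noises on $[0,1]^2$. Set $\kappa_j=0$ and $g_j=0$ for $j>R$.

**Proposition 3.3.** *Under Assumption 2, with non-aligned loadings and fixed $K\ge R$, there are random signs $o_j$ such that, jointly over $j\le K$ and finitely many $k$,*
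$$o_jZ_j(k)\xrightarrow{d}\sqrt{\kappa_j}\int k^\circ g_j+\mathbb B_j(k^\circ).$$

Thus the weighted residuals behave like a white noise observation of the anomaly, with component $j$ attenuated by $\sqrt{\kappa_j}$.

**Theorem 3.4.** *Under the conditions of Proposition 3.3, with $k_{uv}(x,y)=e^{2\pi iux}\psi_v(y)$,*
$$\hat D\xrightarrow{d}\sum_{j=1}^K\int\Big|\sqrt{\kappa_j}\int k_{uv}g_j+\mathbb B_j(k_{uv})\Big|^2d\varpi(u,v).$$
*The power of the permutation test converges to the probability that this limit exceeds its upper $\alpha$-quantile for $g=0$. The limiting power exceeds $\alpha$ if and only if $\kappa_r\|g_r\|_2>0$ for some $r$.*

For example, a square image with one factor of strength $2$ has $\kappa=1/2$. Its loadings have root mean square only $\sqrt{2/H}$. Yet an anomaly needs just $\sqrt2$ times the amplitude to be detected with the same limiting power as under a pervasive factor.

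### 3.4. Asymptotic Power Envelope

Put $\mu_r=\sqrt{\kappa_r}\|g_r\|_2$. For independent standard normal variables $N_r$, define
$$L_\mu=\prod_{r=1}^Re^{-\mu_r^2/2}\cosh(\mu_rN_r),\qquad \pi_\alpha(\mu)=\min_{c\ge0}\{c\alpha+\mathbb E(L_\mu-c)_+\}.$$
By the Neyman–Pearson lemma, $\pi_\alpha(\mu)$ is the best level-$\alpha$ power against normal means $\pm\mu_r$ with independent uniform signs. For $R=1$ it equals $\mathbb P(|N_1+\mu_1|>z_{1-\alpha/2})$. Also $\pi_\alpha(0)=\alpha$.

**Theorem 3.5.** *Suppose Assumption 2 holds. Let $\varphi$ be any sequence of tests, possibly depending on $\Theta$ and $g$, with $\limsup\sup_{U\in\mathcal U_H}\mathbb E_{U,0}\varphi\le\alpha$. Then*
$$\limsup\ \inf_{U\in\mathcal U_H}\mathbb E_{U,g}\varphi\le\pi_\alpha(\mu).$$
*If $\mu\ne0$, the permutation test based on $\prod_r\cosh(\sqrt{\kappa_r}Z_r(g_r))$, with fixed $K\ge R$, has level $\alpha$ for every $U$. Its power converges to $\pi_\alpha(\mu)$ uniformly over $\mathcal U_H$.*

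The attenuation in Theorem 3.4 is therefore unavoidable, whatever estimator replaces principal components. If $\vartheta_1\le\sqrt\gamma$, no test has nontrivial maximin power at the rate $(HW)^{-1/2}$. The attaining test uses $g$ and $\kappa$. We do not claim that the omnibus statistic $\hat D$ attains the envelope.

### 3.5. Detection Boundaries

The next theorem gives the rate that replaces $(HW)^{-1/2}$ below the threshold.

**Theorem 3.6.** *Suppose Assumption 2 holds with $\vartheta_1<\sqrt\gamma$. Let $g(x,y)$ be a finite sum of products $f_i(x)d_i(y)$ of bounded functions, with $d_i$ taking values in $\mathbb R^R$. Let $\tau=c_WH^{-1/2}W^{-1/4}$.*

*(a) If $c_W\to0$, every test satisfying the level condition of Theorem 3.5 has $\limsup\inf_{U\in\mathcal U_H}\mathbb E_{U,g}\varphi\le\alpha$.*

*(b) Suppose $y\mapsto\|\int f(x)g(x,y)dx\|^2$ is not almost everywhere constant for some real trigonometric polynomial $f$. If $c_W\to\infty$, some test has both error probabilities tending to zero uniformly over $\mathcal U_H$.*

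The condition in (b) holds, for instance, for a rectangle that does not span the full width.

Finally, consider a small defect at an unknown position. Fix $\rho_1\in(0,1]$ and $\rho_2\in(0,1)$, and put $h_0=\lfloor H^{1-\rho_1}\rfloor$ and $w_0=\lfloor W^{1-\rho_2}\rfloor$. For $R=1$, let $g_{hw}$ be the indicator of an unknown $h_0\times w_0$ rectangle. The loading direction ranges over the incoherent class
$$\mathcal V_H=\Big\{U:\Big|\sum_{h\in I}U_h\Big|\le\sqrt{|I|/H}\,\log H\text{ for all intervals }I\Big\}.$$
The risk of a test is its largest type I error plus its largest type II error, over $\mathcal V_H$ and all positions.

**Theorem 3.7.** *Suppose Assumption 2 holds with $R=1$ and a fixed strength $\theta>\sqrt\gamma$. For a constant $c>0$, let*
$$\kappa_1\tau^2h_0w_0=2c\log\frac{HW}{h_0w_0}.$$
*If $c<1$, the minimax risk tends to one. If $c>1$, a scan test that uses neither $\theta$ nor $\tau$ has risk tending to zero.*

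The same $\kappa_1$ thus governs extended anomalies and patches as thin as one row of pixels.

## 4. Conclusion

In the Gaussian model with comparable dimensions, separated strengths and non-aligned loadings, we have determined the local power of the demeaned Fourier test and the best maximin power of any test. Both depend on the factor strengths only through the numbers $\kappa_r$.

Outside that model, Theorem 3.2 extends the local power result to weak factors. It uses blocking, clipping and absolute regularity, and it makes no optimality claim. Sharp constants for non-Gaussian noise, and the detection rate exactly at $\vartheta_1=\sqrt\gamma$, are not determined here.

## A. Related Work

**Structural Change in Factor Models.** The statistic and the rate $(HW)^{-1/2}$ are due to Fu et al. (2023) and, for images, Fang et al. (2025). Peng et al. (2025) allow dependence in both directions and an overspecified number of factors. In our notation, their local rate is $(HW)^{-1/2}b^{-1/4}$ for a bandwidth $b\to0$. They assume pervasive factors, $bW^2/H^2\to0$ and $bH^2/W^2\to0$. Bai & Ng (2023) and Fan et al. (2024) develop inference for weak factors that remain consistently estimable. Dörnemann & Paul (2024) treat bounded spikes, but test for changes in their magnitude rather than their direction.

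**Spiked Models.** The threshold goes back to Baik et al. (2005). The value of $\kappa_r$ as a squared correlation between estimated and true factors is known (Paul, 2007; Benaych-Georges & Nadakuditi, 2011). Lemma B.2 adapts the latter's argument to a mixture of bounded and diverging strengths. Miolane (2017) gives the limits of estimation. Onatski et al. (2013) and Perry et al. (2018) give the limits of testing whether a spike exists. To our knowledge, the power envelope for loading changes in this regime is new.

**Calibration and Lower Bounds.** We use Hoeffding's (1952) permutation theory. Block permutations for dependent data appear in Chernozhukov et al. (2018), and rotation invariance for tests on principal component scores in Läuter (1996). Our lower bounds use mixture and truncated second moment methods (Ingster & Suslina, 2003). For a known background, the constant $2$ for scanning rectangles is due to Arias-Castro et al. (2005); see also Butucea & Ingster (2013). Theorem 3.7 identifies the additional cost of an unknown weak factor.

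## B. Proofs

### B.1. Auxiliary Results

We use the following standard facts.

**(F1)** The joint law of the retained blocks of a stationary sequence is within total variation $(n-1)\beta(q+1)$ of the product of their marginals (Yu, 1994).

**(F2)** Under Assumption 1(a), let $x_w$ be a fixed function of $(F_w,\varepsilon_w)$. Davydov's (1968) inequality bounds its lag-$k$ covariance by $C\beta(k)^{1/3}\|x_0\|_{L^3}^2$. Hence $\operatorname{Var}\sum d_wx_w\le C\|x_0\|_{L^3}^2\sum|d_w|^2$.

**(F3)** If $\sum_b\psi_b=0$ and $\pi$ is uniform, then $\mathbb E\|\sum_b\psi_{\pi(b)}x_b\|^2\le(n-1)^{-1}\sum_b|\psi_b|^2\sum_b\|x_b\|^2$.

**(F4)** Suppose random fields satisfy $\mathbb E\|Z(s)\|^2\le C$ and $\mathbb E\|Z(s)-Z(s')\|^2\le C|s-s'|^2$. Then finite-dimensional convergence implies convergence in $L^2(\varpi)$, jointly with any accompanying variables. This follows by approximating with step functions on a large compact set.

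**(F5)** Let $\pi,\pi'$ be independent uniform permutations. If $(T^\pi,T^{\pi'})$ converges to an i.i.d. pair with a continuous distribution function, the permutation distribution function of $T$ converges to it uniformly, in probability (Hoeffding, 1952).

**(F6)** For a nonzero centered Gaussian element $G$ of a Hilbert space, diagonalization gives $\|\phi+G\|^2=\phi_0^2+\sum_i(e_iN_i+\phi_i)^2$ with $e_i>0$. This law is continuous. It exceeds any positive quantile of $\|G\|^2$ with strictly larger probability than $\|G\|^2$ does, unless $\phi=0$.

**Lemma B.1.** *Let $P$ be a random $W\times m$ matrix with rows $P_w$, where $m$ is fixed. Suppose $OP\overset d=P$ for all orthogonal $O$, and $P^\top P/W=O_p(1)$.*

*(a) If $\sum|d_w|\le C$ and $\sum d_w^2\to0$, then $\sum d_wP_wP_w^\top-(\sum d_w)P^\top P/W\to0$ in probability.*

*(b) Suppose $P^\top P/W\to\Gamma$ in probability, with $\Gamma$ deterministic. Take finitely many bounded weight sequences, each summing to zero, with $W^{-1}\sum d_wd'_w\to\langle d,d'\rangle$. Then the matrices $W^{-1/2}\sum d_wP_wP_w^\top$ converge jointly to centered Gaussian matrices. The covariance of entry $(i,j)$ for $d$ and entry $(k,l)$ for $d'$ is $\langle d,d'\rangle(\Gamma_{ik}\Gamma_{jl}+\Gamma_{il}\Gamma_{jk})$.*

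*Proof.* We have $P\overset d=\Xi(\Xi^\top\Xi)^{-1/2}(P^\top P)^{1/2}$, with $\Xi$ an independent standard Gaussian matrix. Apply Chebyshev's inequality and Lindeberg's theorem to $\sum d_w\Xi_w\Xi_w^\top$, and use $\Xi^\top\Xi/W\to I$. ∎

Under $\mathbb H_0$ and Assumption 2, let $s_1\ge s_2\ge\dots$ and $\hat v_j$ be the eigenvalues and eigenvectors of $X^\top X/W$. Complete the $\hat v_j$ by a uniformly random orthonormal basis of the kernel. Put $c_j=F^\top\hat v_j/\sqrt W$, and let $e_j$ denote the coordinate vectors.

**Lemma B.2.** *For any $U$, we have $c_j=\pm\sqrt{\kappa_j}\,e_j+o_p(1)$ for $j\le R_+$, and $\max_{j>R_+}\|c_j\|=o_p(1)$. Moreover, $s_{R_++1}\le(1+\sqrt\gamma)^2+o_p(1)$. If $\sqrt\gamma<\vartheta_j<\infty$, then $s_j\to(1+\vartheta_j)(1+\gamma/\vartheta_j)$ in probability.*

*Proof.* Put $T=I+\Theta$, $\zeta=X^\top UT^{-1/2}/\sqrt W$ and $A=X^\top P_\perp X/W$. The entries of $\zeta$ are i.i.d. $\mathcal N(0,1/W)$ and independent of the Wishart matrix $A$. We have
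$$X^\top X/W=A+\zeta T\zeta^\top,\qquad F=\sqrt W\zeta(\Theta T^{-1})^{1/2}+\Xi T^{-1/2},\tag{1}$$
with $\Xi$ standard Gaussian and independent of $X$. Since $\max_j\|\Xi^\top\hat v_j\|=O_p(\sqrt{\log W})$, it suffices to study $z_j=\zeta^\top\hat v_j$. These vectors satisfy
$$(s_j-A)\hat v_j=\zeta Tz_j.\tag{2}$$

We recall the Marchenko–Pastur theory (Bai & Silverstein, 2010). Put $s_\pm=(1\pm\sqrt\gamma)^2$. The spectral law of $A$ tends to a law $\nu$, which has density $\sqrt{(s_+-x)(x-s_-)}/(2\pi x)$ on $[s_-,s_+]$ and possibly an atom at zero. The extreme nonzero eigenvalues tend to $s_\pm$. The transform $m(s)=\int(s-x)^{-1}d\nu(x)$ decreases from $1/(1+\sqrt\gamma)$ to $0$ on $(s_+,\infty)$, with inverse $s=1/m+\gamma/(1-m)$.

By independence, $\zeta^\top f(A)\zeta\to I\int f\,d\nu$ in probability, uniformly over bounded equicontinuous families of $f$. Hence $M(s)=\zeta^\top(s-A)^{-1}\zeta$ satisfies $M/m\to I$ and $M'/m'\to I$, uniformly on $[s_++\delta,\infty)$ for each $\delta>0$.

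*Eigenvalues.* For $s>\|A\|$, the number of $s_j$ above $s$ equals the number of eigenvalues of $T^{1/2}M(s)T^{1/2}$ above one. The $r$-th of these is $(1+\theta_r)m(s)(1+o_p(1))$. Therefore $(1+\theta_j)m(s_j)\to1$ for $j\le R_+$, and $s_{R_++1}\le s_++o_p(1)$.

*Eigenvectors with $j\le R_+$.* By (2), $z_j=M(s_j)Tz_j$, so $\|(m(s_j)T-I)z_j\|=o_p(\|z_j\|)$. By separation of the strengths, every diagonal entry of $m(s_j)T-I$ except the $j$-th stays away from zero. Thus $z_j$ is asymptotically parallel to $e_j$. The normalization $1=-(Tz_j)^\top M'(s_j)Tz_j$ gives
$$\|z_j\|^2=\frac{m(s_j)^2}{-m'(s_j)}(1+o_p(1))\to1-\gamma/\vartheta_j^2 .$$
Multiplication by $\theta_j/(1+\theta_j)$ gives $\kappa_j$.

*Eigenvectors with $j>R_+$.* If $s_j=0$, then $z_j=0$. The nonzero $s_j$ are at least $s_--o_p(1)$, because $X^\top X$ dominates a white Wishart matrix of the same rank. For fixed $y>0$, (2) and $T\succeq I$ give, uniformly in the remaining $j$,
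$$1\ge(Tz_j)^\top\zeta^\top\{(s_j-A)^2+y^2\}^{-1}\zeta\,Tz_j\ge\|z_j\|^2\Big(\inf_{s\in[s_-,s_+]}\int\frac{d\nu(x)}{(s-x)^2+y^2}-o_p(1)\Big).$$
As $y\downarrow0$, the integral increases to infinity for each $s\in[s_-,s_+]$. By compactness, so does its infimum. ∎

The next lemma is the main tool for the lower bounds. After enough side information is revealed, only signs remain unknown, and most of them can be averaged out.

**Lemma B.3.** *Let $Y$ be a null image under Assumption 2, with $U$ uniformly distributed. Define $\hat v_j,c_j$ from $Y$, and let $\mathcal G$ be generated by $Y$, the $\hat v_j$ and the matrices $c_jc_j^\top$.*

*(a) The basis $(\hat v_j)$ is Haar distributed and independent of $(c_j)$. Given $\mathcal G$, we have $c_j=\xi_j\bar c_j$ with known $\bar c_j$ and independent uniform signs $\xi_j$.*

*(b) Let $G_w$ be deterministic matrices with $\|G_w\|^2\le d_w$. Put $S_j=(\sqrt W\hat v_{jw}G_w\bar c_j)_{w\le W}$, so that $(G_wF_w)_w=\sum_j\xi_jS_j$. Suppose that*
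$$\sum_wd_w^2+\Big(\sum_wd_w\Big)^2\sum_{j>R_+}\|c_j\|^4\to0\quad\text{in probability}.\tag{3}$$
*Let $\Xi$ be an independent standard Gaussian array. Given $\mathcal G$ and $\xi_1,\dots,\xi_{R_+}$, the total variation distance between the laws of $\Xi+\sum_j\xi_jS_j$ and $\Xi+\sum_{j\le R_+}\xi_jS_j$ tends to zero in probability.*

*Proof.* (a) Multiplying $Y$ and $F^\top$ on the right by the same orthogonal matrix preserves their joint law and the $c_j$, and it rotates the basis. This proves the first claim.

Let $\hat u_j$ be the left singular vectors. Relative to the prior, the posterior density of $(U,F)$ is proportional to
$$\exp\Big\{W\sum_j\sqrt{s_j}\,\hat u_j^\top U\Theta^{1/2}c_j-\frac W2\sum_jc_j^\top\Theta c_j\Big\}.$$
Both it and the prior are unchanged when $F$ is reflected along $\hat v_j$ and, if $s_j>0$, $U$ is reflected along $\hat u_j$. This operation reverses the sign of $c_j$ alone, which proves the second claim.

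(b) Let $\Gamma$ be the Gram matrix of $(S_j)_{j>R_+}$. If $\|\Gamma\|^2\le1/2$, then one plus the $\chi^2$ divergence between the two laws equals
$$\mathbb Ee^{\xi^\top\Gamma\xi'}\le\det(I-\Gamma^2)^{-1/2}\le e^{\|\Gamma\|_F^2}.$$
Here $\xi'$ is an independent copy of $\xi$. The first inequality uses $\cosh x\le e^{x^2/2}$ to replace each sign vector by a Gaussian vector.

For a Haar basis, fixed numbers $x_w$ and $j\ne k$,
$$\mathbb E\Big(\sum_wx_w\hat v_{jw}\hat v_{kw}\Big)^2\le\frac{\sum x_w^2}{W(W-1)},\qquad \mathbb E\Big(\sum_wx_w\hat v_{jw}^2\Big)^2\le\frac{3(\sum|x_w|)^2}{W^2}.$$
Taking $x_w=\bar c_j^\top G_w^\top G_w\bar c_k$ gives
$$\mathbb E[\|\Gamma\|_F^2\mid(c_j)]\le2\Big(\sum_j\|c_j\|^2\Big)^2\sum_wd_w^2+3\Big(\sum_wd_w\Big)^2\sum_{j>R_+}\|c_j\|^4 .$$
Since $\sum_j\|c_j\|^2=\|F\|_F^2/W=O_p(1)$, condition (3) gives $\|\Gamma\|_F\to0$ in probability. ∎

### B.2. Proof of Proposition 3.1

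By (F1), we may take the blocks to be i.i.d. at a cost of $(n-1)\beta(q+1)$. Permuting blocks leaves $XX^\top$ unchanged and permutes the pairs $(\hat F_w,\hat\varepsilon_w)$. Thus the values $\hat D^\pi$ are the values of $\hat D$ over all reorderings of the blocks. Given the unordered blocks, the observed order is uniform, so the rejection probability is at most $\alpha$. ∎

### B.3. Proof of Theorem 3.2

Restrict all matrices to the retained columns. This does not increase $\|E\|$ or $\Delta$, and $N/W\to1$. Errors depending on $(u,v)$ are measured in $L^2(\varpi)$. Write $a=a_u$ and $\psi_w=\psi_{v,b(w)}$. Steps 1–4 also apply when the block weights are permuted independently of the data.

**Step 1: projections.** Put $X^0=\Lambda F^\top+E$ and $\sigma=\sqrt{W\theta_R}$. Let $\Pi,Q$ project onto the leading $R$ left and right singular spaces of $X$. Define $\Pi_0,Q_0,\hat E^0,Z^0$ from $X^0$ in the same way, and let $Q_F$ project onto the columns of $F$. The moment bounds and (F2) give
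$$F^\top F/N=I+O_p(N^{-1/2}),\qquad \|S\|_F=O_p(1),\qquad \|U^\top E\|^2=O_p(N).$$

Wedin's (1972) theorem states that a perturbation of norm $e\le d/4$, where $d$ is the singular value gap, moves the leading singular projections by at most $4e/d$. Hence
$$\|\Pi_0-UU^\top\|+\|Q_0-Q_F\|=O_p(\eta),\qquad \|\Pi-\Pi_0\|+\|Q-Q_0\|=O_p(1/\sigma).$$
The statistic is invariant under rotation of $\hat F$. We may therefore take $\hat F=\sqrt NQF(F^\top QF)^{-1/2}$, and define $\hat F^0$ likewise from $Q_0$. Then
$$\|\hat F^0-F\|_F=O_p(\sqrt N\eta),\qquad\|\hat F-\hat F^0\|_F=O_p(\eta).\tag{4}$$

**Step 2: null residuals.** Let $V_0$ hold the leading right singular vectors of $X^0$. From $(X^0V_0)^\top\hat E^0=0$ and $P_\perp X^0=P_\perp E$ we get
$$(U^\top X^0V_0)^\top U^\top\hat E^0=-V_0^\top E^\top P_\perp E(I-Q_0).$$
Because $V_0^\top(I-Q_0)=0$, the right side has norm at most $\Delta+\|U^\top E\|^2$. The smallest singular value of $U^\top X^0V_0$ exceeds $\sigma/2$ with probability tending to one. Thus $\|U^\top\hat E^0\|=O_p(\sqrt N\eta)$.

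Next, $a^\top P_\perp\hat E^0=a^\top P_\perp E(I-Q_0)$. Uniformly in $u$, both $\mathbb E\|a^\top P_\perp E\|^2$ and $\mathbb E\|a^\top P_\perp EF\|^2$ are $O(N)$, the second by (F2). Writing $Q_0=Q_F+(Q_0-Q_F)$, we obtain
$$\int\|a_u^\top\hat E^0-a_u^\top P_\perp E\|^2d\varpi=O_p(N\eta^2).\tag{5}$$

**Step 3: the null statistic.** Put $e_w=a^\top P_\perp\varepsilon_w$ and $r_w=[\hat F^0_w]_t\,a^\top\hat\varepsilon^0_w-[F_w]_te_w$. Clipping is 1-Lipschitz, so $\|[\hat F_w^0]_t-[F_w]_t\|^2\le2t\|\hat F^0_w-F_w\|$. By Cauchy–Schwarz,
$$\sum_w\|r_w\|^2\le2t^2\|a^\top\hat E^0-a^\top P_\perp E\|^2+4t\|\hat F^0-F\|_F\Big(\sum_w|e_w|^4\Big)^{1/2}.$$
By (4) and (5), the integral of this bound is $O_p(Nt\eta)$.

Use (F1) to make the blocks of $(F,E)$ i.i.d., and condition on their unordered collection. The $r_w$ move with their blocks. By (F3), the conditional mean of $\int\|N^{-1/2}\sum\psi_wr_w\|^2d\varpi$ is $O_p(\ell t\eta)=o_p(1)$.

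Also $\|(F_w-[F_w]_t)e_w\|_{L^3}\to0$ uniformly in $u$. Since the weights sum to zero, (F2) removes the remaining clipping. Therefore
$$Z^0(u,v)=N^{-1/2}\sum_w\psi_wy_w(u)+o_p(1).\tag{6}$$

**Step 4: the anomaly.** Write
$$\hat E=(I-\Pi)(S+\hat E^0+X^0Q_0)(I-Q).$$
By Step 1, the first term is $P_\perp S(I-Q_F)+O_p(\eta)$ in operator norm. The second is $\hat E^0+O_p(\eta)$, because $\|\hat E^0\|\le\|E\|$. The third equals $\{\hat E-(I-\Pi)S\}Q_0(I-Q)$, whose norm is $O_p((\|E\|+1)/\sigma)=O_p(\eta)$. Hence
$$\hat E-\hat E^0=P_\perp S(I-Q_F)+O_p(\eta).$$

By (4) and (5), replacing $\hat F^0$ with $\hat F$ in $Z^0$ costs $O_p(\eta)$. Moreover, $\sum_w\|[\hat F_w]_t-F_w\|^2=o_p(N)$. So Cauchy–Schwarz yields
$$Z-Z^0=N^{-1/2}\sum_w\psi_wF_w\{a^\top P_\perp S(I-Q_F)\}_w+o_p(1).$$
The part containing $Q_F$ is $N^{-1}\sum\psi_wF_wF_w^\top$ times a vector that is $O_p(1)$ uniformly in $u$. It vanishes by (F2). In the other part, (F2) lets us replace $F_wF_w^\top$ by $I$. Thus
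$$Z-Z^0=N^{-1/2}\sum_w\psi_wG_w^\top P_\perp a+o_p(1).\tag{7}$$

**Step 5: limits.** With the original weights, the sum in (7) tends to $\phi$ by Assumption 1(b), (d) and dominated convergence. With randomly permuted weights, it tends to zero by (F3).

In (6), again take the blocks to be i.i.d. The block sums $\ell^{-1/2}\sum y_w(u)$ have covariance tending to $\Omega$, by (F2), and fourth moments $O(\ell^2)$. Lyapunov's condition holds because $\ell^2/n\to0$. The bounds in (F4) follow from (F2) and the Lipschitz continuity of $a_u$ and $\psi_{v,b}$. Hence $Z\Rightarrow\phi+G$ in $L^2(\varpi)$.

For independent $\pi,\pi'$, we have $n^{-1}\sum_b\psi_{v,\pi(b)}\psi_{v',\pi'(b)}\to0$ in probability. The same central limit theorem, applied conditionally on $\pi,\pi'$, shows that $(Z^\pi,Z^{\pi'})$ converges to two independent copies of $G$. Facts (F5) and (F6) finish the proof. ∎

### B.4. Proofs of Proposition 3.3 and Theorem 3.4

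We work under $\mathbb H_0$ and then change the measure. Let $o_j$ be the sign of the $j$-th entry of $c_j$ for $j\le R$, and let $o_j=1$ otherwise.

**A second moment bound.** Since $K\ge R$, we have $\|\hat E\|\le\|E\|$. Given $XX^\top$ and $\hat v_j$, the law of $\hat E$ is invariant under right rotations of $\hat v_j^\perp$. Also $\hat v_j$ is uniform and independent of $XX^\top$. For any array $k$, we have $Z_j(k)=H^{-1/2}\sum k_{hw}\hat v_{jw}\hat\varepsilon_{hw}$. Averaging over these rotations gives
$$\mathbb E|Z_j(k)|^2\le\frac{\mathbb E\|E\|^2}{W-1}\cdot\frac1{HW}\sum_{h,w}|k_{hw}|^2\le\frac C{HW}\sum_{h,w}|k_{hw}|^2.\tag{8}$$

**Residual projections.** For $f\in L^2[0,1]$, let $a[f]$ be the vector of its cell averages divided by $\sqrt H$. Approximation by trigonometric polynomials and non-alignment give $U^\top a[f]\to0$.

For a unit vector $a\perp U$, we have $\hat E^\top a=(I-\hat V\hat V^\top)E^\top a$. Left rotations fixing $U$ preserve $\hat V\hat V^\top$ and the law of $E$. Hence $\mathbb E\|\hat V^\top E^\top a\|^2\le K\,\mathbb E\|E\|^2/(H-R)=O(1)$. Splitting $a[f]$ along $U$ and its complement gives
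$$\|\hat E^\top a[f]-E^\top a[f]\|=o_p(\sqrt W).\tag{9}$$

**The joint limit.** The log likelihood ratio of $(X,F)$ is $\langle S,E\rangle-\|S\|_F^2/2$. Since $Z(k)=Z(k^\circ)$, we may center $k$. Suppose first that $k$ and $g$ are step functions on a fixed grid. They are then finite sums of products $f(x)d(y)$ with $\int d=0$.

Let $P$ have as columns the vectors $o_j\sqrt W\hat v_j$ for $j\le K$, the columns of $F$, and the vectors $\hat E^\top a[f]$ and $E^\top a[f]$ that occur. Its law is rotation invariant. By Lemma B.2 and (9), its Gram matrix divided by $W$ has the following limit:

- The estimated factors are orthonormal, and so are the true factors.
- Estimated factor $j$ has inner product $\sqrt{\kappa_j}$ with true factor $j$, and zero with the others.
- The remaining columns have inner products $\int ff'$ among themselves and are orthogonal to all factors.

Both $o_jZ_j(k)$ and $\langle S,E\rangle$ are linear combinations of the forms in Lemma B.1(b). They are therefore jointly asymptotically centered Gaussian, with limiting covariances
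$$\operatorname{Cov}(o_jZ_j(k),o_{j'}Z_{j'}(k'))=\delta_{jj'}\int k^\circ k'^\circ,\qquad \operatorname{Cov}(o_jZ_j(k),\langle S,E\rangle)=\sqrt{\kappa_j}\int k^\circ g_j$$
for real $k,k'$. The limiting variance of $\langle S,E\rangle$ is $\|g\|_2^2$, and $\|S\|_F^2\to\|g\|_2^2$.

These limits extend to general $k$ and $g$ by approximation in $L^2$. For $k$ use (8). For $g$, use the fact that $S$ is linear in $g$ and $\mathbb E\langle S,E\rangle^2=\mathbb E\|S\|_F^2\le\|g\|_2^2$.

The log likelihood ratio is thus asymptotically $\mathcal N(-\|g\|_2^2/2,\|g\|_2^2)$, so the alternative is contiguous. Le Cam's third lemma shifts each jointly Gaussian limit by its covariance with the log likelihood ratio. This proves Proposition 3.3.

**The statistic.** By (8), point values of the Fourier weights may be replaced by their pixel averages, and (F4) applies under the null. The change of measure then gives the limit of $\hat D$.

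Lemma B.1(b) and (8) also apply to permuted weights. As in Step 5 of Section B.3, two independent permutations give independent null limits. By (F5), the permutation distribution converges in probability under the null, and by contiguity under the alternative.

Finally, apply (F6). The drift is continuous in $(u,v)$, and $\varpi$ has a positive density. By uniqueness of Fourier transforms, the drift vanishes in $L^2(\varpi)$ exactly when every $\sqrt{\kappa_r}g_r$ is zero. ∎

### B.5. Proof of Theorem 3.5

**The upper bound on power.** Conditioning on $F$ shows that the laws under $g$ and $g'$ are within total variation $\|g-g'\|_2/2$, for every $U$. Also $\pi_\alpha$ is continuous. It therefore suffices to treat step functions $g$.

The columns of all the $G_w$ then lie in a subspace $\mathcal A\subset\mathbb R^H$ of bounded dimension $m$. Draw $U$ uniformly among orthonormal frames in $\mathcal A^\perp$. By Markov's inequality,
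$$\mathbb P(U\notin\mathcal U_H)\le(2H^{1/4}+1)H^{2/3}R/(H-m)\to0.\tag{10}$$
So it suffices to bound the average power under this prior.

Let $Y$ and $X_{\mathcal A}$ be the components of $X$ in $\mathcal A^\perp$ and $\mathcal A$. Under both hypotheses, $Y$ is as in Lemma B.3. We allow the test to see $\mathcal G$, whose law is the same under both. Given $\mathcal G$, we have $X_{\mathcal A}=\Xi$ under the null and $X_{\mathcal A}=\Xi+\sum_j\xi_jS_j$ under the alternative.

Here $d_w=O(1/W)$. By Lemma B.2,
$$\sum_{j>R_+}\|c_j\|^4\le\max_{j>R_+}\|c_j\|^2\sum_j\|c_j\|^2=o_p(1).$$
Thus (3) holds, and dropping the terms $j>R_+$ changes the power by $o(1)$.

Lemmas B.1(a) and B.2 give $\langle S_r,S_{r'}\rangle\to\delta_{rr'}\mu_r^2$ for $r,r'\le R_+$. The likelihood ratio of the reduced problem is
$$L=2^{-R_+}\sum_{\xi}\exp\Big\{\sum_r\xi_r\langle X_{\mathcal A},S_r\rangle-\frac12\Big\|\sum_r\xi_rS_r\Big\|^2\Big\},$$
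so $L\Rightarrow L_\mu$ under the null. Both variables have mean one. For every $c\ge0$, the average power is therefore at most
$$\mathbb E_0\varphi L+o(1)\le c\,\mathbb E_0\varphi+\mathbb E_0(L-c)_++o(1)\le c\alpha+\mathbb E(L_\mu-c)_++o(1).$$
Minimizing over $c$ proves the bound.

**Attainment.** The level follows as in Section B.2. By Proposition 3.3, along every sequence in $\mathcal U_H$ the stated statistic converges to $\prod_r\cosh\{\mu_r(N_r+\mu_r)\}$. As in Section B.4, its permutation distribution converges to the continuous law of $\prod_r\cosh(\mu_rN_r)$. The limiting test is the Neyman–Pearson test. Its power is the same for every choice of signs, and equals $\pi_\alpha(\mu)$. ∎

### B.6. Proof of Theorem 3.6

**(a)** Use the prior of Section B.5, with $\mathcal A$ spanned by the vectors $a[f_i]$. Bound (10) still holds. Choose an even integer $p'$, its conjugate exponent $p$, and $\delta>0$ so that $p^2(1+\delta)\vartheta_1^2<\gamma$.

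Let $\chi$ be the indicator of $\|F\|^2\le(1+\delta)W$, an event of probability tending to one. Let $L_0$ and $L_1$ be the null and alternative mixture densities relative to pure noise, with $\chi$ inserted in the mixture. Write $M=\Lambda F^\top$, and use primes for an independent copy of $(U,F)$. Since $\langle M,S'\rangle=0$, under pure noise
$$\mathbb E(L_1-L_0)^2=\mathbb E\big[\chi\chi'e^{\langle M,M'\rangle}(e^{\langle S,S'\rangle}-1)\big].\tag{11}$$

We have $\sum_w\|G_w^\top G_w\|_F^2=O(c_W^4)\to0$. So for each fixed $y$,
$$\mathbb Ee^{y\langle S,S'\rangle}=\prod_w\det\{I-y^2(G_w^\top G_w)^2\}^{-1/2}\to1 .$$
Expanding the $p'$-th power shows that $e^{\langle S,S'\rangle}\to1$ in $L^{p'}$.

Integration over $F$ gives
$$\mathbb E\chi'e^{p\langle M,M'\rangle}\le\mathbb E\exp\{x\|U^\top U'\|_F^2/2\},\qquad x=p^2(1+\delta)\theta_1^2W .$$
Represent $U'=\Xi(\Xi^\top\Xi)^{-1/2}$, with $\Xi$ a standard Gaussian $(H-m)\times R$ matrix. Then $\mathbb E[\Xi\mid U']=\omega U'$, where $\omega^2/H\to1$. By Jensen's inequality, the last expectation is at most $(1-x/\omega^2)^{-R^2/2}$, which stays bounded.

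Hölder's inequality now shows that (11) tends to zero. The two mixtures merge in total variation, which proves (a).

**(b)** Put $a=a[f]$, $p_w=g_w^\top a/\sqrt H$ and $d_w=\|p_w\|^2-W^{-1}\sum_{w'}\|p_{w'}\|^2$. These weights are bounded, and by hypothesis $W^{-1}\sum d_w^2\to s>0$. Consider
$$T=W^{-1/2}\sum_wd_w(a^\top X_w)^2 .$$
The variables $a^\top X_w$ are independent centered Gaussians with variances $\|a\|^2+\|\Lambda^\top a+c_WW^{-1/4}p_w\|^2$. On $\mathcal U_H$ we have $\|\Lambda^\top a\|=O(H^{-1/3})$.

Under the null, $T$ has mean zero and bounded variance. Under the alternative, its mean is $c_W^2(s+o(1))+O(c_WW^{1/4}H^{-1/3})$ and its standard deviation is $O(1+c_W^2W^{-1/2})$. By Chebyshev's inequality, the test that rejects when $T>c_W$ has vanishing errors. ∎

### B.7. Proof of Theorem 3.7

Write $\kappa=\kappa_1$ and $\mathcal L=\log\{HW/(h_0w_0)\}\asymp\log W$.

**The case $c>1$.** Take the $h_0\times w_0$ rectangles whose corners lie on a grid with steps $\lceil h_0/\log W\rceil$ and $\lceil w_0/\log W\rceil$, including the boundary positions. Their number is $m=O(e^{\mathcal L}\log^2W)$.

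For such a rectangle $I\times J$, delete all rows within distance $h_0$ of $I$. Let $\hat F^I$ be the first estimated factor of the remaining rows, and put
$$T_{I,J}=\frac{\sum_{h\in I,w\in J}\hat F^I_wX_{hw}}{\sqrt{h_0}\,\|\hat F^I_J\|}.$$
Reject if $\max|T_{I,J}|>\sqrt{2\log m}+\log\log W$.

Under the null, given $F$ and the remaining rows, $T_{I,J}$ is normal with variance one. On $\mathcal V_H$ its mean is at most $\sqrt{\theta/H}\,\|F_J\|\log H$ in absolute value. With probability tending to one, $\|F_J\|^2\le2w_0$ for all $J$, and then all these means are below one. A union bound shows that the size tends to zero.

Under the alternative, some grid rectangle covers a fraction $1-o(1)$ of each side of the true patch. Its deleted rows include all anomalous rows. They carry squared loading mass at most $3h_0\theta\log^2H/H\to0$, so the remaining rows form a null image whose strength tends to $\theta$. By Lemmas B.1(a) and B.2, the anomaly shifts $T_{I,J}$ by
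$$\pm\tau\sqrt{\kappa h_0w_0}\,(1+o_p(1))=\pm\sqrt{2c\mathcal L}\,(1+o_p(1)).$$
The threshold is $\sqrt{2\mathcal L}(1+o(1))$, so the power tends to one. This holds along every sequence of loadings and positions, hence uniformly.

**The case $c<1$.** Draw $U$ uniformly from the unit vectors that vanish on the first $\lfloor H/\log H\rfloor$ rows. Concentration on the sphere and a union bound over intervals give $\mathbb P(U\in\mathcal V_H)\to1$. Place $m$ disjoint patches in those first rows, with $\log m=\mathcal L(1+o(1))$, and choose one uniformly. Let $Y$ consist of the other rows. Reveal $\mathcal G$ and $\xi_1$ from Lemma B.3.

We first show that
$$\max_{j\ge2}c_j^2=O_p(W^{-1/2}).\tag{12}$$
The posterior density of $U$ given $Y$ is proportional to $\exp\{\theta\|Y^\top U\|^2/(2+2\theta)\}$. Put $x_j=\hat u_j^\top U$, and condition on all coordinates except $x_1$ and $x_j$. The angle of $(x_1,x_j)$ then has density proportional to $e^{-b_jx_j^2}$, where $b_j=\theta W(s_1-s_j)/(2+2\theta)$.

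By Lemma B.2, $b_j\asymp W$ uniformly in $j\ge2$, with probability tending to one. Since $x_1^2+x_j^2\le1$, the normalizing integral is at least a constant times $W^{-1/2}$. So for some $\delta>0$,
$$\mathbb P(x_j^2>W^{-1/2}\mid Y)\le C\sqrt We^{-\delta\sqrt W}.$$
A union bound and (1) give (12).

For a patch $Q=I\times J$, the likelihood ratio $L_Q$ depends on the first rows only through $N_Q=(h_0^{-1/2}\sum_{h\in I}X_{hw})_{w\in J}$. Under the null, the $L_Q$ are conditionally independent with mean one, given the revealed information.

Apply Lemma B.3(b) with $G_w=\tau\sqrt{h_0}\,1\{w\in J\}$. By (12), the expression in (3) is $O_p(\mathcal L^2/w_0+\mathcal L^2W^{-1/2})=o_p(1)$. Hence the law $\mathbb P_Q$ is within total variation $o(1)$ of the law $\tilde{\mathbb P}_Q$ under which $N_Q=\Xi+\xi_1S_1$. By Lemmas B.1(a) and B.2,
$$\|S_1\|^2=\kappa\tau^2h_0w_0(1+o_p(1))=2c\mathcal L(1+o_p(1)).$$

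Let $\tilde L_Q$ be the likelihood ratio of $\tilde{\mathbb P}_Q$. Under $\tilde{\mathbb P}_Q$, we have $\log\tilde L_Q=(c+o_p(1))\log m$, and $L_Q/\tilde L_Q$ has mean one. Fix $c'\in(c,1)$. Markov's inequality and the total variation bound give
$$\mathbb P_Q(L_Q>m^{c'})\to0.$$
By exchangeability of the columns, this probability is the same for all $Q$.

Put $L'_Q=L_Q1\{L_Q\le m^{c'}\}$. Then $\mathbb E_0(L_Q-L_Q')=\mathbb P_Q(L_Q>m^{c'})\to0$. The average of the $L'_Q$ has conditional variance at most $m^{c'-1}$. Its conditional mean is at most one and has expectation tending to one. Hence $m^{-1}\sum_QL_Q\to1$ in $L^1$ under the null. The null and alternative mixtures merge in total variation, so the minimax risk tends to one. ∎
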